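\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}{\mathcal{N}}
\new&#99;ommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trim}{trim}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Learning Deep Generative Networks in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing methods such as ML-VAMP estimate the hidden values of a deep generative network with an exactly predictable error, provided that the weights are known. This paper addresses the problem of learning the weights when only outputs of the network are observed. Existing polynomial-time guarantees concern shallow networks or rely on sparsity. We present a spectral method called Multi-Layer Cumulant Decomposition (ML-CD) and analyze it for orthogonally invariant random weights, any fixed depth, and widths proportional to $N$. The activation may be a ReLU or any other convex, nondecreasing, Lipschitz nonlinearity. The layers may be noisy and need not expand, so the network need not be invertible. Our main result shows that ML-CD recovers every weight matrix with vanishing relative error, up to the symmetries of the model. It uses $N^{2+\eta}$ unlabeled samples, with $\eta>0$ arbitrarily small, and $O(N^6)$ operations. Neither exponent depends on the depth. The proof shows that each hidden unit, however deep, occupies its own plane in the third cumulant of the output, and that the weight joining two units can be read from a fourth-order correlation between their planes.
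\end{abstract}

\section{Introduction}

A deep generative model describes data as the output of a neural network driven by noise \cite{kingma}. Such models are widely used as priors in inverse problems \cite{bora,hand}, and they raise two estimation problems. In \emph{inference}, the parameters are given and the hidden values behind one output are sought. In \emph{learning}, the parameters themselves must be found from many outputs.

Inference in wide random networks has a precise theory. Following \cite{manoel}, Fletcher and Rangan \cite{fr} introduced ML-VAMP and proved a state evolution for it when the weights are orthogonally invariant. Further algorithms appear in \cite{xu}. Information-theoretic limits were proposed in \cite{reeves,gabrie} and proved for Gaussian weights at any depth in \cite{chenxia}. All of these works take the weights as known. Fletcher and Rangan present inference as a first step toward learning, and close by asking for an extension to that problem.

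Learning has proved much harder. With one unknown layer and proportionally many samples, it is extensive-rank matrix factorization. There the original message passing theory \cite{kabashima} is not exact \cite{maillard}, and recovery of the factors appears to be computationally hard \cite{bcko}. With polynomially many samples, efficient methods are known for one-layer generators \cite{wu,lei} and for polynomial generators with one hidden layer \cite{cllz}. For worst-case weights, one hidden ReLU layer already defeats statistical query algorithms \cite{cll}. The guarantees for deep generators in \cite{arora,allenzhu} rely on sparse connections or sparse activity, which allow the layers to be decoded one at a time. For dense random networks and \emph{labeled} examples, \cite{daniely} gives an approximation scheme. It does not recover the weights, and its exponent grows as the target error decreases.

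In this work, we solve the learning problem for dense networks in the large system limit of \cite{fr}, with Gaussian inputs and convex activations. Theorem~\ref{thm:main} shows that a spectral algorithm recovers all the weight matrices from $N^{2+\eta}$ outputs in $O(N^6)$ operations, at any fixed depth. It also shows that the learned network reproduces the hidden and output values of the true one. To our knowledge, this is the first polynomial-time method that provably recovers a dense nonlinear generative network of arbitrary depth from its outputs alone.

The algorithm never decodes a sample, which is impossible in general when the layers are noisy or contract. It rests on a description of the output distribution (Theorem~\ref{thm:cum}). To second order, the network behaves like a noisy linear one, a phenomenon known as Gaussian equivalence \cite{goldt,cui}. We show that the leading correction is a sum of two-dimensional terms, one for each hidden unit, and that all layers contribute at the same order in $N$. A single tensor therefore displays the units of all the layers.

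Several of our tools have precedents. Tensor methods were used for supervised two-layer networks in \cite{janzamin}. That the Hessian of a deep network is a sum over the units of all layers was exploited, with query access, in \cite{fiedler}. Contracting two copies of a tensor to overcome overcompleteness comes from \cite{hsss}, and spectral truncation for robustness from \cite{ss}. Here the components are planes, so we work in the exterior square. Rounding a spectrum at random thresholds goes back to Connes \cite{connes}. We also use Haar conditioning as in \cite{vamp,fr}, and variance bounds in the spirit of \cite{chatterjee}.

\section{ML-CD Algorithm}

\subsection{Algorithm Overview}

The network has $L\ge1$ hidden layers and widths $N_0,\dots,N_{L+1}$:
\begin{equation}\label{eq:nn}
z_\ell=W_\ell x_{\ell-1}+b_\ell+\sigma_\ell\xi_\ell\quad(1\le\ell\le L+1),\qquad
x_\ell=\phi(z_\ell)\quad(1\le\ell\le L),\qquad y=z_{L+1}.
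\end{equation}
The input $x_0$ and the noises $\xi_\ell$ are independent standard Gaussian vectors, $\sigma_\ell\ge0$, and $\phi$ acts componentwise. We observe $n$ independent copies of $y$ and wish to estimate the $W_\ell$ and $b_\ell$. Let $H=N_1+\dots+N_L$ be the number of hidden units.

For a symmetric tensor $T$ of order three, $T(u,v,w)$ is its trilinear form, $T_k$ is its $k$th slice, and $T[u]=\sum_ku_kT_k$. Given a constant $K$, the operation $\trim$ sets to zero the singular values of a matrix that exceed $K$.

ML-CD is shown in Algorithm~\ref{alg}. Its first stage extracts one plane per hidden unit from the third cumulant. A plane is represented by an antisymmetric matrix of rank two, and these matrices turn out to be approximate joint eigenvectors of the operators $\mathcal M_s$. The second stage finds two axes in each plane. The projections of $y$ on them are noisy views of the input and the output of the unit. The third stage correlates products of these projections, which reveals the layers and the weights.

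\begin{algorithm}[t]
\caption{ML-CD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples of $y$, split into two halves; the constants of Section~\ref{sec:const}; $K>0$; $\eta\in(0,1/2]$.
\STATE // Find the planes
\STATE Let $\hat T$ be the empirical third central moment of the first half. Project each of its three indices onto the span of the eigenvectors of $\sum_k\hat T_k^2$ with eigenvalue at most $K^2$.\label{l:T}
\STATE Let $\hat{\mathcal K}$ be the best rank-$H$ approximation of the operator $X\mapsto\sum_k\hat T_kX\hat T_k$ on antisymmetric matrices.
\FOR{$s=1,\dots,r$, where $r=\lceil24/\eta\rceil$}
\STATE Draw $g_s\sim\Norm(0,I)$. Set $\mathcal L_sX=\frac12(\hat T[g_s]X+X\hat T[g_s])$ and $\mathcal M_s=\hat{\mathcal K}\mathcal L_s\hat{\mathcal K}$.
\STATE Cut $\R$ into intervals of length $\delta=N^{-\eta/4}$ with a uniformly random offset. Let $P_{s,j}$ be the spectral projector of $\mathcal M_s$ for interval $j$.
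\ENDFOR
\STATE For each word $\mathbf j$ such that $Q_{\mathbf j}=P_{r,j_r}\cdots P_{1,j_1}$ has operator norm at least $1/2$, take a top left singular vector of $Q_{\mathbf j}$. It is an antisymmetric matrix; record its top two-dimensional singular subspace. Cut or pad the list arbitrarily to $H$ planes.\label{l:planes}
\STATE // Find the axes
\STATE In plane $i$, let $\hat v_i$ minimize $|\hat T(v,v,v)|$ over unit vectors, and let $\hat f_i$ be an orthogonal unit vector. Choose signs so that $\hat c_{1i}=\hat T(\hat v_i,\hat v_i,\hat f_i)$ and $\hat c_{2i}=\hat T(\hat v_i,\hat f_i,\hat f_i)$ are nonnegative.\label{l:axes}
\STATE Set $\hat V=\trim[\hat v_1\cdots\hat v_H]$ and $\hat F=\trim[\hat f_1\cdots\hat f_H]$.
\STATE // Find the layers and weights
\STATE On the centered second half, form $p=\hat V\T y$ and $q=\hat F\T y$. Compute the empirical covariances $\hat\Gamma_{ji}=\Cov(p_jq_j,p_i^2)$ and $\hat\Gamma'_{ji}=\Cov(p_jq_j,p_iq_i)$, and set their diagonals to zero.
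\STATE For $\ell=L,\dots,1$, let $I_\ell$ be the $N_\ell$ unassigned indices $i$ with the smallest scores $\sum_{j\text{ unassigned}}\hat\Gamma_{ji}^2$.\label{l:layers}
\STATE For $2\le\ell\le L$, set $\hat W_\ell=\trim\big[\lambda_\ell\mu_{\ell-1}\hat\Gamma_{ji}/(\hat c_{1j}\hat c_{1i})\big]_{j\in I_\ell,\,i\in I_{\ell-1}}$. Division by zero returns zero.\label{l:W}
\STATE Let $\hat W_{L+1}$ be $\mu_L$ times the columns of $\hat F$ in $I_L$. Choose $\hat W_1\in\R^{N_1\times N_0}$ so that $\hat W_1\hat W_1\T$ is nearest in Frobenius norm to $\trim\big(w_1I+[\lambda_1^2\hat\Gamma'_{ji}/(\hat c_{1j}\hat c_{1i})]_{j,i\in I_1}\big)$.\label{l:ends}
\STATE Sort each $I_\ell$ by increasing $\hat c_{2i}/\hat c_{1i}$. For the index of rank $k$, let $\hat m_i$ be the $k/(N_\ell+1)$ quantile of $\Norm(\beta_\ell,\rho_\ell^2)$. Let $\hat m_{L+1}$ be the sample mean of $y$, and set $\hat b_\ell=\hat m_\ell-\hat W_\ell M_{\ell-1}(\hat m_{\ell-1})$.\label{l:bias}
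\end{algorithmic}
\end{algorithm}

\subsection{Scalar Constants for the Network}\label{sec:const}

The algorithm knows the widths, $\phi$, the $\sigma_\ell$, the mean $\beta_\ell$ and variance $\tau_\ell^2$ of the biases, and two moments of each spectrum,
\[
w_\ell=\Tr(W_\ell W_\ell\T)/N_\ell,\qquad w'_\ell=\Tr\big((W_\ell W_\ell\T)^2\big)/N_\ell .
\]
We call these the hyperparameters. For $t\sim\Norm(0,s_\ell^2)$, put
\[
M_\ell(m)=\E\phi(m+t),\qquad \nu_\ell(m)=\var\phi(m+t),\qquad a_\ell(m)=\E\phi'(m+t).
\]
Let $\langle\cdot\rangle$ denote the average of such a function over $m\sim\Norm(\beta_\ell,\rho_\ell^2)$. Starting from $M_0=a_0=\chi_0=0$ and $\nu_0=1$, a forward recursion defines
\begin{align*}
s_\ell^2&=\sigma_\ell^2+w_\ell\langle\nu_{\ell-1}\rangle,\qquad \rho_\ell^2=\tau_\ell^2+w_\ell\langle M_{\ell-1}^2\rangle,\\
\chi_\ell&=(w'_\ell-w_\ell^2)\langle\nu_{\ell-1}\rangle^2+\frac{N_\ell}{N_{\ell-1}}w_\ell^2
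\Big[\langle\nu_{\ell-1}^2\rangle-\langle\nu_{\ell-1}\rangle^2+\langle a_{\ell-1}^2\rangle^2\chi_{\ell-1}\Big].
\end{align*}
Starting from $a_{L+1}=\mu_{L+1}=1$, a reverse recursion defines the positive constants
\[
\mu_\ell^2=\frac{N_{\ell+1}}{N_\ell}w_{\ell+1}\langle a_{\ell+1}^2\rangle\mu_{\ell+1}^2,\qquad
\lambda_\ell^2=\mu_\ell^2\langle a_\ell^2\rangle\chi_\ell .
\]

\section{Cumulant Analysis of ML-CD}

\subsection{Large System Limit Model}

As in \cite{fr}, we let a size parameter $N$ grow with the depth fixed. The activation and the numbers $\sigma_\ell,\beta_\ell,\tau_\ell$ are also fixed.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item[(a)] Each $N_\ell/N$ has a finite positive limit.
\item[(b)] $W_\ell=U_\ell\Sigma_\ell U'_\ell$, where the orthogonal factors are independent and Haar distributed, and $\Sigma_\ell$ is deterministic with operator norm at most a known constant. The moments $w_\ell,w'_\ell$ have positive limits, and $\lim w'_1>\lim w_1^2$.
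\item[(c)] $\phi$ is convex, nondecreasing, Lipschitz and not affine.
\item[(d)] The entries of $b_\ell$ are i.i.d.\ $\Norm(\beta_\ell,\tau_\ell^2)$, independent of everything else. Either $\tau_1>0$, or $b_1=0$ and $\phi$ is the ReLU.
\end{enumerate}
\end{assumption}

The inequality in (b) says that $W_1W_1\T$ is not asymptotically a multiple of the identity. The constants $s_\ell,\chi_\ell,\lambda_\ell,\mu_\ell$ and $\langle M_\ell^2\rangle$ then have positive limits for $1\le\ell\le L$. So does $\rho_\ell$, except in the first layer when $b_1=0$.

\subsection{Recovery Guarantee}

The law of $y$ is unchanged by relabeling hidden units or rotating the input. Up to these symmetries, ML-CD recovers the network. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, fix $\eta\in(0,1/2]$, and let $K$ be a sufficiently large constant. Run Algorithm~\ref{alg} on $n=2\lceil N^{2+\eta}\rceil$ samples. Then there are an orthogonal matrix $\Pi_0$ and permutation matrices $\Pi_1,\dots,\Pi_L$, with $\Pi_{L+1}=I$, such that the following hold in probability for $1\le\ell\le L+1$.
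\begin{enumerate}
\item[(a)] $|\hat W_\ell-\Pi_\ell W_\ell\Pi_{\ell-1}\T|\,/\,|W_\ell|\to0$.
\item[(b)] Let $\hat z_\ell$ be the values of the learned network when it is driven by $\Pi_0x_0$ and the noises $\Pi_k\xi_k$. Then $N^{-1}\E|\hat z_\ell-\Pi_\ell z_\ell|^2\to0$, the expectation being over a fresh input and fresh noise.
\end{enumerate}
The algorithm uses $O(N^6)$ arithmetic operations, counting an eigendecomposition as cubic in the dimension.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Part (b) shows that the learned and true joint laws of all the units are within $o(\sqrt N)$ in the quadratic Wasserstein distance. Hence any inference method that is uniformly Lipschitz in $y$ has the same asymptotic mean squared error on both networks.

\subsection{Cumulant Equations}

We linearize the network around its mean activity. Set $\bar x_0=0$ and
\[
m_\ell=W_\ell\bar x_{\ell-1}+b_\ell,\qquad \bar x_\ell=M_\ell(m_\ell),\qquad A_\ell=\diag a_\ell(m_\ell).
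\]
The vectors $m_\ell$ and $\bar x_\ell$ are the first forward pass of ML-VAMP with deterministic precisions. We call the entries of $m_\ell$ \emph{thresholds}. With $S_0=I$, define
\begin{equation}\label{eq:lin}
\begin{gathered}
C_\ell=W_\ell S_{\ell-1}W_\ell\T+(\sigma_\ell^2-s_\ell^2)I,\qquad S_\ell=A_\ell C_\ell A_\ell+\diag\nu_\ell(m_\ell),\\
J_{k,\ell}=W_kA_{k-1}W_{k-1}\cdots A_{\ell+1}W_{\ell+1}\quad(k>\ell),\qquad F_\ell=J_{L+1,\ell}.
\end{gathered}
\end{equation}
Let $J$ be the $H\times H$ matrix with blocks $J_{k,\ell}$ for $L\ge k>\ell\ge1$ and zeros elsewhere. Note that $J_{\ell+1,\ell}=W_{\ell+1}$.

From now on $i$ and $j$ index hidden units, and $\lambda_i,\mu_i,s_i$ are the constants of the layer that contains $i$. If $i$ lies in layer $\ell$, let $f_i$ and $v_i$ be the corresponding columns of $F_\ell$ and $F_\ell A_\ell C_\ell$. Thus $f_i$ is the response of the output to the unit, and $v_i$ carries the correlation of the unit's input with the rest of its layer. For $t\sim\Norm(0,s_i^2)$ and $X=\phi(m_i+t)$, define the joint cumulants
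\begin{equation}\label{eq:k}
k_{1i}=\kappa(t,t,X)/s_i^4,\qquad k_{2i}=\kappa(t,X,X)/s_i^2,\qquad k_{3i}=\kappa(X,X,X).
\end{equation}
Put $(c_{1i},c_{2i},c_{3i})=(\lambda_i^2\mu_ik_{1i},\,\lambda_i\mu_i^2k_{2i},\,\mu_i^3k_{3i})$. Let $\kappa_3$ denote the third cumulant tensor, and $\Sym$ the average over permutations of the indices. Define
\begin{equation}\label{eq:Ti}
T^{(i)}=\kappa_3\big(v_it/s_i^2+f_iX\big)=3k_{1i}\Sym(v_i\otimes v_i\otimes f_i)+3k_{2i}\Sym(v_i\otimes f_i\otimes f_i)+k_{3i}f_i^{\otimes3}.
\end{equation}
Moments of $y$ are always taken with the parameters fixed.

\begin{theorem}\label{thm:cum}
Under Assumption~\ref{as}, for every $\epsilon>0$ the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] There are vectors $\tilde v_i,\tilde f_i$ with $\sum_i(|v_i-\tilde v_i|^2+|f_i-\tilde f_i|^2)=O(1)$ such that, uniformly in $i$,
\[
|\tilde v_i|=\lambda_i+o(1),\qquad|\tilde f_i|=\mu_i+o(1),\qquad\tilde v_i\T\tilde f_i=o(1).
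\]
Inner products between the vectors of different units are at most $N^{\epsilon-1/2}$ in absolute value.
\item[(b)] $\big|\kappa_3(y)-\sum_iT^{(i)}\big|\le N^{1/4+\epsilon}$.
\item[(c)] With $p_i=v_i\T(y-\E y)/\lambda_i$ and $q_i=f_i\T(y-\E y)/\mu_i$,
\begin{gather*}
\sum_{j\ne i}\Big(\Cov(p_jq_j,p_i^2)-\frac{c_{1j}c_{1i}}{\lambda_j\mu_i}J_{ji}\Big)^2=o(N),\\
\sum_{j\ne i\text{ in layer }1}\Big(\Cov(p_jq_j,p_iq_i)-\frac{c_{1j}c_{1i}}{\lambda_1^2}(W_1W_1\T)_{ji}\Big)^2=o(N).
\end{gather*}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:geom}, \ref{app:third} and \ref{app:fourth}.\end{proof}

The sum in (b) has norm of order $\sqrt N$, and so does the part of it that belongs to any one layer. Part (c) is what allows contracting layers. The relation $F_\ell=F_{\ell+1}A_{\ell+1}W_{\ell+1}$ determines $W_{\ell+1}$ only if $F_{\ell+1}$ is injective, whereas (c) gives its entries directly.

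\section{Examples}

\paragraph*{Gaussian ReLU networks}
Suppose that $W_\ell$ has i.i.d.\ $\Norm(0,2/N_{\ell-1})$ entries. Conditioning on its singular values gives Assumption~\ref{as}(b), with $w_\ell\to2$ and $w'_\ell-4(1+N_\ell/N_{\ell-1})\to0$. The algorithm may use these limiting values, since it needs its constants only up to $o(1)$. Theorem~\ref{thm:main} thus covers the standard random ReLU network, with or without Gaussian biases and with arbitrary width ratios. With random biases it also covers the leaky ReLU and softplus.

\paragraph*{Compressed and nonlinear outputs}
The synthetic model in \cite{fr} is a Gaussian ReLU generator followed by noisy, ill-conditioned, compressive measurements. In the large system limit, Theorem~\ref{thm:main} learns both the generator and the measurement matrix from the measurements alone. If instead the observed vector is $x_L$, we multiply it by a Haar matrix of our own choosing, which plays the role of $W_{L+1}$.

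\section{Conclusions}

We have shown that dense random generative networks of any fixed depth can be learned from unlabeled outputs in polynomial time, with exponents that do not depend on the depth. The guarantee is asymptotic. We give no rate for the final error, a vanishing fraction of the units may be missed, and we do not obtain convergence in total variation. Convexity enters only through the scalar Lemma~\ref{lem:scalar}, and sigmoids would need a replacement for that lemma. Finally, a count of parameters suggests that little more than $N$ samples carry enough information. Whether an efficient method exists with substantially fewer than $N^2$ samples remains open.

\appendices

\section{Notation and Preliminary Bounds}

We write $\|\cdot\|$ for the operator norm. For a tensor it refers to the unfolding that separates one index from the others. A matrix is \emph{bounded} if $\|\cdot\|=O(1)$. A matrix or vector is \emph{negligible} if $|\cdot|=o(\sqrt N)$ in probability. The symbols $\E$, $\Cov$ and $\kappa$ refer to one sample with the parameters fixed.

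We write $X\prec a$ if, for all $\epsilon,D>0$, the probability that $|X|>N^\epsilon a$ is eventually below $N^{-D}$. We write $X\lesssim a$ if this probability tends to zero for every $\epsilon$. A statement holds for \emph{most} units if, with probability tending to one, it fails for $o(N)$ of them.

All the matrices in \eqref{eq:lin} are bounded. If the matrices with columns $u_i,u_i',u_i''$ are bounded, then so are those with columns $u_i\otimes u'_i$ and $u_i\otimes u_i'\otimes u_i''$, because they are submatrices of Kronecker products. Hence $\sum_iu_i\otimes u_i'\otimes u_i''$ has $\|\cdot\|=O(1)$, and it is a Lipschitz function of the three matrices in the norm $|\cdot|$. We use these facts without comment.

We also use the Gaussian Poincar\'e inequality and the covariance identity
\begin{equation}\label{eq:cov}
\Cov(u,u')=\int_0^1\E\big[\nabla u(g)\,\nabla u'(g_\theta)\T\big]\,d\theta ,
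\end{equation}
where $g$ and $g_\theta$ are standard Gaussian vectors with correlation $\theta$.

\begin{lemma}\label{lem:cum}
Let $e$ be an $O(1)$-Lipschitz function of a standard Gaussian vector, with values in dimension $O(N)$. Then $\Cov(e)$, $\Cov((e-\E e)^{\otimes2})$ and the square unfolding of $\kappa_4(e)$ are bounded. For $k=3,4$, we have $\|\kappa_k(e)\|=O(1)$, and hence $|\kappa_k(e)|^2=O(N)$.
\end{lemma}
\begin{proof}
Center $e$ and let $\Sigma=\Cov(e)$. For symmetric coefficient arrays $X$, put
\[
P_1=X\T e,\qquad P_2=\langle X,e^{\otimes2}-\Sigma\rangle,\qquad P_3=\langle X,e^{\otimes3}-3\Sym(e\otimes\Sigma)\rangle .
\]
The partial derivatives of $P_k$ are centered polynomials of the form $kP_{k-1}$ for $k=2,3$. The Poincar\'e inequality therefore gives $\var P_k\le C|X|^2$ successively. Now $\kappa_{k+1}(u,X)=\Cov(u\T e,P_k(X))$, and $\kappa_4(X,Y)=\Cov(P_2(X),P_2(Y))-2\Tr(X\Sigma Y\Sigma)$.
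\end{proof}

\begin{lemma}\label{lem:trim}
If $\|X_0\|\le K/2$ and $X=X_0+E+R$, then $|\trim X-X_0|\le4|E|+3K\sqrt{\rank R}$.
\end{lemma}
\begin{proof}
At most $\rank R+4|E|^2/K^2$ singular values of $X$ exceed $K$. So $\trim X-X_0=E+R'$ with $\rank R'\le2\rank R+4|E|^2/K^2$, and this matrix has operator norm at most $3K/2$. Project it onto the range of $R'$ and onto the orthogonal complement.
\end{proof}

\section{Cumulants of a Single Unit}

Fix $s,\lambda,\mu>0$, and regard the quantities in \eqref{eq:k} and $c_1,c_2,c_3$ as functions of the threshold $m$. They are bounded and real analytic. Gaussian integration by parts gives $k_1=\E\phi''(m+t)$, where $\phi''$ is a measure, and $k_2=2\Cov(\phi'(m+t),X)$.

\begin{lemma}\label{lem:scalar}
Under Assumption~\ref{as}(c):
\begin{enumerate}
\item[(a)] $k_1>0$, $k_2>0$, and $k_2/k_1$ is strictly increasing in $m$.
\item[(b)] $\kappa_3(X+ct)>0$ for every real $c$.
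\item[(c)] The function $\Delta=c_1c_3-c_1^2-c_2^2$ has only isolated zeros. For the ReLU, $\Delta(0)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The measure $\phi''$ is positive and nonzero, so $k_1>0$. Let $Z_m$ have law proportional to $e^{-(z-m)^2/2s^2}\phi''(dz)$, and let $t'$ be an independent copy of $t$. By \eqref{eq:cov},
\begin{equation}\label{eq:ratio}
\frac{k_2}{k_1}=2s^2\int_0^1\E\phi'\big((1-\theta)m+\theta Z_m+\sqrt{1-\theta^2}\,t'\big)\,d\theta .
\end{equation}
The variable $Z_m$ is stochastically increasing in $m$. A Gaussian smoothing of $\phi'$ is positive and strictly increasing. This proves (a).

(b) Let $h\sim\Norm(0,1)$, and let $G$ be convex, nondecreasing, Lipschitz and not affine. Put $u=G'$ and $\bar u(h)=\int_0^1\E[u(h_\theta)\mid h]\,d\theta$. Two applications of \eqref{eq:cov} give
\[
\kappa_3(G(h))=2\Cov(G,\bar uu)=2\E[\bar u^2u']+2\E[\bar uu\bar u'] .
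\]
The first expectation is positive and the second is nonnegative. Each is at most $\|u\|_\infty\E[\bar uu']$, so
\begin{equation}\label{eq:skew}
0<\kappa_3(G(h))\le4\|G'\|_\infty\Cov(G,G').
\end{equation}
If the convex function $G(h)=\phi(m+sh)+csh$ is monotone, (b) follows, after a reflection if necessary. Otherwise $G$ is bounded below. Ehrhard's inequality \cite{ehrhard} states that $\Phi^{-1}(\Pr(h\in\cdot))$ is concave under Minkowski averages of convex sets, where $\Phi$ is the normal distribution function. Applied to sublevel sets, it shows that $a\mapsto\Phi^{-1}(\Pr(G(h)\le a))$ is concave. Its generalized inverse $\tilde G$ is convex and nondecreasing, and $\tilde G(h)$ has the law of $G(h)$. The function $\tilde G$ is Lipschitz because this law is sub-Gaussian, and it is not affine because it is bounded below. So \eqref{eq:skew} applies again.

(c) Write $\phi(z)=\phi_0(z)+\phi'(-\infty)z$, let $k_2^0,k_3^0$ refer to $\phi_0$, and put $c=s^2\phi'(-\infty)\ge0$. Then $k_2=k_2^0+2ck_1$ and $k_3=k_3^0+3ck_2^0+3c^2k_1$. By \eqref{eq:skew},
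\[
k_1k_3-k_2^2\le k_1k_3^0\le Ck_1k_2^0 .
\]
By \eqref{eq:ratio}, $k_2^0/k_1\to0$ as $m\to-\infty$. Hence $\Delta=\lambda^2\mu^2[\mu^2(k_1k_3-k_2^2)-\lambda^2k_1^2]$ is negative for very negative $m$. Being analytic, it has only isolated zeros. For the ReLU at $m=0$, a direct computation gives $k_1k_3-k_2^2=\frac{s^2}{2\pi}(\frac1\pi-\frac12)<0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cum}(a)}\label{app:geom}

\subsection{An Exact Linear Representation}

Let $g=(x_0,\xi_1,\dots,\xi_{L+1})$, $t_\ell=z_\ell-m_\ell$ and $\psi_\ell=x_\ell-\bar x_\ell-A_\ell t_\ell$. Then $t_{\ell+1}=W_{\ell+1}(A_\ell t_\ell+\psi_\ell)+\sigma_{\ell+1}\xi_{\ell+1}$. Stacking the hidden layers, we obtain
\begin{equation}\label{eq:rep}
t=Bg+J\psi,\qquad y-m_{L+1}=B_yg+F\psi,\qquad F=[F_1\cdots F_L],
\end{equation}
with bounded matrices $B$ and $B_y$. The vector $e=(g,\psi)$ is an $O(1)$-Lipschitz function of $g$.

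Let $\Lambda$ be the diagonal matrix with entries $1$ on the coordinates of $g$ and $\nu(m_i)-a(m_i)^2s_i^2$ on $\psi_i$. If $e$ had covariance $\Lambda$, then by \eqref{eq:lin} the covariance of $t_\ell$ would be $s_\ell^2I+C_\ell$, and the covariance of $y$ with $t_i$ would be
\begin{equation}\label{eq:ci}
v_i+a(m_i)s_i^2f_i .
\end{equation}

\begin{lemma}\label{lem:forward}
Let primes denote a second, independent sample. For $\ell\le L$, put
\[
X_\ell=W_\ell\,[\,\bar x_{\ell-1},\ x_{\ell-1}-\bar x_{\ell-1},\ x'_{\ell-1}-\bar x_{\ell-1}\,],\qquad
Q^0_\ell=w_\ell\diag\big(\langle M_{\ell-1}^2\rangle,\langle\nu_{\ell-1}\rangle,\langle\nu_{\ell-1}\rangle\big),
\]
omitting the first column if $\ell=1$. Then $Q_\ell=X_\ell\T X_\ell/N_\ell$ satisfies $|Q_\ell-Q_\ell^0|\prec N^{-1/2}$. Moreover $\psi_\ell\T\psi'_\ell\prec\sqrt N$, and the empirical law of $m_\ell$ approaches $\Norm(\beta_\ell,\rho_\ell^2)$, together with its second moment.
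\end{lemma}
\begin{proof}
We use induction on $\ell$. Suppose that the Gram matrix of the three bracketed vectors, divided by $N_{\ell-1}$, differs from $Q_\ell^0/w_\ell$ by $\prec N^{-1/2}$. This is clear for $\ell=1$. Concentration of quadratic forms in $U_\ell'$ gives the bound on $Q_\ell$.

Since $U_\ell$ is Haar, we may write $X_\ell=Z(Z\T Z/N_\ell)^{-1/2}Q_\ell^{1/2}$ for an independent standard Gaussian matrix $Z$. As $Q^0_\ell$ is uniformly positive definite, $|X_\ell-Z(Q_\ell^0)^{1/2}|\prec1$. So the vectors $m_\ell$, $\bar x_\ell$, $x_\ell$, $x_\ell'$, $\psi_\ell$ and $\psi'_\ell$ are jointly within distance $\prec1$ of an array with i.i.d.\ sub-Gaussian rows. In a row, the two samples are independent given the threshold, and $x-\bar x$ and $\psi$ are conditionally centered. Bernstein's inequality and the law of large numbers give the remaining claims and the hypothesis for $\ell+1$.
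\end{proof}

\subsection{Decoupling the Weights}

Consider two samples whose sources $g,g'$ have any joint law and are independent of the parameters. A \emph{network polynomial} is a block matrix whose blocks are fixed sums of products, composed layer by layer, of the $W_\ell$, their transposes, and bounded diagonal matrices. The diagonal matrices may depend on the thresholds and on the values $z_\ell,z_\ell'$.

\begin{lemma}\label{lem:decouple}
On an enlarged probability space there are matrices $\tilde W_\ell$ with the law of the $W_\ell$, independent of the thresholds and of all the values $z_\ell,z'_\ell$, such that $\rank(W_\ell-\tilde W_\ell)\le6$. If $\tilde X$ is obtained from a network polynomial $X$ by substituting the $\tilde W_\ell$, then $|X-\tilde X|=O(1)$, and the off-diagonal entries of $\tilde X$ are $\prec N^{-1/2}$.
\end{lemma}
\begin{proof}
Reveal the biases and the sources. Then reveal, layer by layer, the images of $\bar x_{\ell-1},x_{\ell-1},x_{\ell-1}'$ under $U_\ell'$ and under $W_\ell$. Given these data, the Haar factors are independent, and each is uniform subject to its action on at most three known vectors. Such a matrix can be generated from an unconditioned Haar matrix by applying at most three reflections, chosen to correct the three images. The unconditioned matrices define the $\tilde W_\ell$. The difference $X-\tilde X$ is bounded and has bounded rank.

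Now fix the diagonal matrices and the determinants of the new Haar factors. An entry of $\tilde X$ is an $O(1)$-Lipschitz function of these factors. By concentration on the special orthogonal group \cite[Ch.~5]{meckes}, it deviates from its mean by more than $a$ with probability at most $2e^{-cNa^2}$. Let $i\neq j$. Change the signs of unit $i$ and of one more unit of its layer, other than $j$, in the adjacent weight matrices. This preserves the conditional law and negates $\tilde X_{ij}$. So its mean is zero.
\end{proof}

Define $\tilde v_i$ and $\tilde f_i$ by this substitution. By Lemma~\ref{lem:decouple}, it remains to compute the inner products within one unit.

Suppose that the eigenvalues of $\tilde S_{\ell-1}$ have mean $\langle\nu_{\ell-1}\rangle+o(1)$, and that their variance is, up to $o(1)$, the bracket in the definition of $\chi_\ell$. Write $\mathrm{tr}$ for the normalized trace. For a bounded orthogonally invariant matrix $P$ and an independent bounded symmetric matrix $S$, asymptotic freeness gives
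\[
\mathrm{tr}(PS)=\mathrm{tr}P\,\mathrm{tr}S+o(1),\qquad
\mathrm{tr}(PSPS)=\mathrm{tr}(P^2)(\mathrm{tr}S)^2+(\mathrm{tr}P)^2\big(\mathrm{tr}(S^2)-(\mathrm{tr}S)^2\big)+o(1).
\]
Taking $P=\tilde W_\ell\T\tilde W_\ell$, we get $\mathrm{tr}\,\tilde C_\ell=o(1)$ and $\mathrm{tr}\,\tilde C_\ell^2=\chi_\ell+o(1)$. The matrix $\tilde C_\ell$ is orthogonally invariant given the thresholds. Hence, uniformly in $i$, its $i$th diagonal entry is $o(1)$, and the rest of its $i$th column is uniformly oriented with squared length $\chi_\ell+o(1)$. This gives the hypothesis for $\tilde S_\ell$. It also shows that the $i$th column of $A_\ell\tilde C_\ell$ has squared length $\langle a_\ell^2\rangle\chi_\ell+o(1)$ and $i$th entry $o(1)$.

The rightmost factor of $\tilde F_\ell$ is an independent Haar matrix. So $\tilde F_\ell$ multiplies the inner products of that column and the $i$th coordinate vector by $|\tilde F_\ell|^2/N_\ell$, up to an error $\prec N^{-1/2}$. By the first freeness formula and reverse induction, $|\tilde F_\ell|^2/N_\ell=\mu_\ell^2+o(1)$. This proves Theorem~\ref{thm:cum}(a).

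\section{Proof of Theorem~\ref{thm:cum}(b)}\label{app:third}

\subsection{A Power Counting Lemma}

Fix a hidden layer $\ell$ and write $h_i=t_i-\sigma_\ell\xi_i$ for its units. Under the \emph{reference law}, $m$, $h$ and $\xi$ are independent Gaussians with $m\sim\Norm(\beta_\ell,\rho_\ell^2)$, $h\sim\Norm(0,\varsigma^2)$, $\varsigma^2=s_\ell^2-\sigma_\ell^2$, and $\xi\sim\Norm(0,1)$. A function $\pi(m,h,\xi)$ of polynomial growth has \emph{order} $r$ if, under this law and given $m$, it is orthogonal to $1,h,\dots,h^{r-1}$. Both $\xi_i$ and $\psi_i$ have order two. Let $e_<$ collect the coordinates of $e$ in the layers below $\ell$, including $x_0$, and let $\Lambda_<$ be the corresponding block of $\Lambda$. Put
\[
\Psi_0=1,\qquad\Psi_1=e_<,\qquad\Psi_2=e_<e_<\T-\Lambda_< .
\]

\begin{lemma}\label{lem:power}
Evaluate functions $\pi_1,\dots,\pi_k$, $k\le3$, at distinct units of layer $\ell$, and let $r$ be the sum of their orders. Then the average of $|\E[\pi_1\cdots\pi_k\Psi_d]|^2$ over the parameters is at most $N^{(d-r)/2+o(1)}$.
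\end{lemma}
\begin{proof}
With two independent samples, the average equals the overall mean of
$\langle\Psi_d,\Psi_d'\rangle\prod_a\pi_a\pi_a'$. By Lemma~\ref{lem:forward}, $\langle\Psi_d,\Psi'_d\rangle\prec N^{d/2}$. Condition on the lower layers and on $U_\ell'$. This fixes $\langle\Psi_d,\Psi_d'\rangle$ and $Q=Q_\ell$. We may assume $|Q-Q^0_\ell|\le N^{\epsilon-1/2}$, since the complement has superpolynomially small probability.

A $k\times p$ corner $Z$ of an $N_\ell\times N_\ell$ Haar matrix has density proportional to $\det(I-ZZ\T)^{(N_\ell-k-p-1)/2}$ on $\|Z\|<1$ \cite[Ch.~2]{meckes}. So the matrix $Y$ formed by the $k$ relevant rows of $X_\ell$ has density proportional to
\[
\det(I-YQ^{-1}Y\T/N_\ell)^{(N_\ell-k-p-1)/2},
\]
where $p\le3$ is the number of columns. Divide this by the density of independent $\Norm(0,Q_\ell^0)$ rows. On $|Y|\le\log N$, the logarithm of the ratio consists of a bounded constant, a quadratic form with coefficients $O(N^{\epsilon-1/2})$, and forms of degrees $2j+2$, $j\ge1$, with coefficients $O(N^{-j})$. Each form of degree $D$ thus has coefficients $O(N^{(2\epsilon-1)D/4})$, and exponentiation preserves this property. Hence the ratio equals a polynomial of degree less than $2r$, up to an error $N^{r\epsilon-r/2+o(1)}$. The region $|Y|>\log N$ has superpolynomially small probability under both laws.

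Under the Gaussian law, $\prod_a\pi_a\pi'_a$ is orthogonal to every monomial of degree less than $2r$. Indeed, in such a monomial some $h_a$ or $h_a'$ has degree below the order of $\pi_a$. Only the error term remains, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Moments of $e$}

We group the entries of a moment tensor according to the highest layer among their indices. The output noise is independent of the rest and can be ignored. For coordinates $e_a,e_b$ of the same unit, $e_ae_b-\Lambda_{ab}$ has order one. Lemma~\ref{lem:power} therefore gives
\begin{equation}\label{eq:m12}
|\E e|^2\lesssim1,\qquad|\E ee\T-\Lambda|^2\lesssim\sqrt N .
\end{equation}

Let $\epsilon_i$ be the coordinate vector of $\psi_i$, write $t_i=r_i\T e$, and put $\gamma_i=\Lambda r_i$. For $t\sim\Norm(0,s_i^2)$ and $\psi(t)=\phi(m_i+t)-M(m_i)-a(m_i)t$, let
\[
R^{(i)}=\kappa_3\big(\gamma_it/s_i^2+\epsilon_i\psi(t)\big)
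=3k_{1i}\Sym(\gamma_i^{\otimes2}\otimes\epsilon_i)+3\E[(\psi^2)']\Sym(\gamma_i\otimes\epsilon_i^{\otimes2})+\E[\psi^3]\epsilon_i^{\otimes3}.
\]
We claim that
\begin{equation}\label{eq:m3}
\Big|\kappa_3(e)-\sum_iR^{(i)}\Big|^2\lesssim\sqrt N .
\end{equation}
The bounded map $[B_y,F]$ sends $\epsilon_i$ to $f_i$ and $\gamma_i$ to \eqref{eq:ci}, so it sends $R^{(i)}$ to $T^{(i)}$. Thus \eqref{eq:m3} implies Theorem~\ref{thm:cum}(b).

By \eqref{eq:m12}, we may replace $\kappa_3(e)$ with $\E[e^{\otimes3}-3\Sym(e\otimes\Lambda)]$. The table lists its entries. Here $i,j,k$ are distinct units of the highest layer, and $*$ is a lower index. In the last three rows we subtract the leading Hermite term in $h_i$ from the function at unit $i$, which raises its order by one. The last column is the bound from Lemma~\ref{lem:power} on the sum of squares that remains, up to a factor $N^{o(1)}$.

\begin{center}
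\begin{tabular}{llcccc}
\toprule
indices & subtracted term & choices of units & $r$ & $d$ & total\\
\midrule
$i,j,k$ & none & $N^3$ & 6 & 0 & $1$\\
$i,i,j$ & none & $N^2$ & 3 & 0 & $\sqrt N$\\
$i,j,*$ & none & $N^2$ & 4 & 1 & $\sqrt N$\\
$i,i,i$ & a function of $m_i$ & $N$ & 1 & 0 & $\sqrt N$\\
$i,i,*$ & a multiple of $h_i$ & $N$ & 2 & 1 & $\sqrt N$\\
$i,*,*$ & a multiple of $h_i^2-\varsigma^2$ & $N$ & 3 & 2 & $\sqrt N$\\
\bottomrule
\end{tabular}
\end{center}

It remains to match the subtracted terms with $R^{(i)}$. We compute their coefficients by Gaussian integration by parts, noting that the $\xi_i$ entry of $\gamma_i$ is $\sigma_\ell$. In the row $i,i,i$, they are exactly the entries of $R^{(i)}$. In the row $i,i,*$, the multiples are $\E[(\psi^2)']$ for $\psi_i^2$, $\sigma_\ell k_{1i}$ for $\xi_i\psi_i$, and zero for $\xi_i^2$. Write $h_i=u_i\T e_<$. By \eqref{eq:m12}, $\sum_i|\E[h_ie_<]-\Lambda_<u_i|^2\lesssim\sqrt N$, which settles this row.

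In the last row, the multiples are $k_{1i}/2$ for $\psi_i$ and zero for $\xi_i$. So we must show that
\begin{equation}\label{eq:last}
\sum_i\big|\E[(h_i^2-\varsigma^2)\Psi_2]-2(\Lambda_<u_i)^{\otimes2}\big|^2\lesssim\sqrt N .
\end{equation}
Let $\bar e,\Sigma,\kappa_3,\kappa_4$ be the cumulants of $e_<$, and let $\bar h_i=u_i\T\bar e$. Expanding in cumulants,
\begin{align*}
\E[(h_i^2-\varsigma^2)\Psi_2]={}&2(\Sigma u_i)^{\otimes2}+(\E h_i^2-\varsigma^2)\E\Psi_2+2\bar h_i\kappa_3[u_i]+4\bar h_i\Sym(\Sigma u_i\otimes\bar e)\\
&+\kappa_4[u_i,u_i]+2\Sym(\kappa_3[u_i,u_i]\otimes\bar e).
\end{align*}
By \eqref{eq:m12}, $\Sigma$ may be replaced with $\Lambda_<$ in the first term. The second term is small enough because $h_i^2-\varsigma^2$ has order two. The next two are small enough because $\sum_i\bar h_i^2\lesssim1$ and $\|\kappa_3\|=O(1)$.

For the last two terms, note that $u_i=Y\T\theta$. Here $\theta$ is a row of $U_\ell$, and it is independent of the bounded matrix $Y$ and of the cumulants. Since $\theta$ is uniform on the sphere, the mean of $|\kappa_k[u_i,u_i]|^2$ over $\theta$ is at most
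\[
CN^{-2}\big(|\kappa_k[Y\T Y]|^2+|\kappa_k|^2\big)=O(1/N),\qquad k=3,4,
\]
by Lemma~\ref{lem:cum}. This proves \eqref{eq:last}, and with it \eqref{eq:m3}.

\section{Proof of Theorem~\ref{thm:cum}(c)}\label{app:fourth}

\subsection{Reduction to Smooth Activations}

Replace $\phi$ by its convolution with $\Norm(0,\epsilon^2)$, keeping the parameters and sources. This changes $\phi$ uniformly by $O(\epsilon)$. The functions $M,a,\nu,k_1$ are Gaussian averages, so they are Lipschitz in $m$, in $s$ and in $\phi$. Hence the scalar constants change by $O(\epsilon)$. The thresholds, the vector $y$ and the matrices \eqref{eq:lin} change by $O(\epsilon\sqrt N)$.

Write $\circ$ for the componentwise product. The coordinates of $p$ and $q$ are uniformly sub-Gaussian. So $p\circ q$ and $p\circ p$ change in $L^2$ by at most $\epsilon'\sqrt N$, where $\epsilon'\to0$ with $\epsilon$. Their covariance matrices are bounded by Lemma~\ref{lem:cum}, and
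\begin{equation}\label{eq:bessel}
|\Cov(u,u')|^2\le\|\Cov(u')\|\,\E|u|^2 .
\end{equation}
It is therefore enough to treat each fixed $\epsilon$. Appendices~\ref{app:geom} and \ref{app:third} use the alternative in Assumption~\ref{as}(d) only through $\langle M_1^2\rangle>0$, so they apply to the smoothed network. We now assume that $\phi''$ and $\phi'''$ are bounded.

\subsection{Residuals Are Uncorrelated}

Call a bounded matrix \emph{flat} if $\E\sum_{ij}X_{ij}^4=o(N)$ in probability. By Lemma~\ref{lem:decouple}, the off-diagonal part of a network polynomial is flat. We need three more terms.
\begin{itemize}
\item A \emph{field} is a vector $\zeta=\text{const}+B_\zeta g+J_\zeta\psi\in\R^H$, where $B_\zeta$ and $J_\zeta$ are network polynomials that do not depend on the sample, and $J_\zeta$ is flat. By \eqref{eq:rep} and Theorem~\ref{thm:cum}(a), the vectors $t$, $p$ and $q-\mu\circ\psi$ are fields.
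\item A \emph{multiplier} is a centered, $O(1)$-Lipschitz function $d(g)\in\R^H$ with bounded coordinates.
\item A \emph{residual} is a vector whose Jacobian in $g$ is a finite sum of terms $\diag(d)\nabla\zeta$, with $\zeta$ a field. For each $\epsilon$, the vector $d$ must lie within $\epsilon N^{1/4}$ of a multiplier in the norm $(\E\sum_id_i^4)^{1/4}$, with probability tending to one.
\end{itemize}

\begin{lemma}\label{lem:resid}
If $u$ and $u'$ are residuals, then $\Cov(u,g)$ and the off-diagonal part of $\Cov(u,u')$ are negligible.
\end{lemma}
\begin{proof}
We have $\Cov(u,g)=\E\nabla u$, and $\Cov(u,u')$ is given by \eqref{eq:cov}. For any matrix $X$,
\[
|\diag(d)X\diag(d')|\le\|X\|\,\|d\|_{\ell^4}\|d'\|_{\ell^4}.
\]
So we may assume that the vectors $d$ are multipliers. We use two observations.

(i) Suppose that the differential of a matrix $X$ is a finite sum of terms $P\diag(\mathrm d\vartheta)Q$, with $P,Q$ bounded and $\vartheta$ a Lipschitz vector. The Poincar\'e inequality bounds $\sum_i\var X_{ii}$ by a constant times the sum of the quantities
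\begin{equation}\label{eq:PQ}
\E\sum_{i,k}P_{ik}^2Q_{ki}^2 .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:PQ} is $o(N)$ if $P$ or $Q$ is flat.

(ii) If $\sum_i\var X_{ii}=o(N)$ and $d$ is a multiplier, then $\E\Tr(\diag(d)X)=\sum_i\Cov(d_i,X_{ii})=o(N)$.

Let $D=\diag(\phi'(z_i)-a(m_i))$. Its entries have order one, so by Lemma~\ref{lem:power} its diagonal is a multiplier up to a negligible constant vector. Put $H_\zeta=J_\zeta(I-DJ)^{-1}$. Since $J$ is nilpotent and $\nabla\psi=D\nabla t$, both $H_\zeta$ and $\nabla\zeta$ are network polynomials, and
\begin{equation}\label{eq:diff}
\mathrm d(\nabla\zeta)=H_\zeta\,\mathrm dD\,\nabla t,\qquad\mathrm dH_\zeta=H_\zeta\,\mathrm dD\,H_t .
\end{equation}

\emph{Step 1.} Suppose that $H_\zeta$ is flat. Let $X$ be $\nabla\zeta$ or $H_\zeta$, and let $Y\T=\E[\diag(d)X]$. Then $|Y|^2=\E\Tr(\diag(d)XY)=o(N)$, by \eqref{eq:diff}, (i) and (ii). Thus
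\begin{equation}\label{eq:one}
\E[\diag(d)\nabla\zeta]\ \text{ and }\ \E[\diag(d)H_\zeta]\ \text{ are negligible.}
\end{equation}
The matrix $H_t$ has zero diagonal, so it is flat. For a general field, $H_\zeta=J_\zeta+J_\zeta DH_t$. The mean of the second term is negligible by \eqref{eq:one} for $t$. The total variance of its diagonal is $o(N)$ by \eqref{eq:diff} and (i). So $H_\zeta$ is flat, and \eqref{eq:one} holds for all fields. This proves the claim about $\Cov(u,g)$.

\emph{Step 2.} Let $g'=g_\theta$, $G=\nabla\zeta(g)\nabla\zeta'(g')\T$ and $D'=\diag(d'(g'))$. Let $Y\T$ be the off-diagonal part of $\E[\diag(d(g))GD']$. Then $Y$ is bounded, and $|Y|^2=\E\Tr(\diag(d)GD'Y)$. By (ii), it suffices to bound the variance of the diagonal of $GD'Y$. The differential of this matrix is
\[
H_\zeta(g)\,\mathrm dD(g)\,\big[\nabla t(g)\nabla\zeta'(g')\T D'Y\big]
+\big[\nabla\zeta(g)\nabla t(g')\T\big]\,\mathrm dD(g')\,Z+G\,\mathrm dD'\,Y,
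\]
where $Z=H_{\zeta'}(g')\T D'Y$. In the first term, the left factor is flat. In the other two, its off-diagonal part is flat, so only the terms $k=i$ of \eqref{eq:PQ} remain. In the third term they vanish, since $Y_{ii}=0$. In the second, we need $\E\sum_iZ_{ii}^2=o(N)$. The mean of $Z$ is negligible by \eqref{eq:one}. The two terms of $\mathrm dZ$ have the flat left factors $H_t\T$ and $H_{\zeta'}\T$, so (i) bounds the variance. Hence $Y$ is negligible. Integrating over $\theta$ completes the proof.
\end{proof}

\subsection{Evaluation of the Correlations}

Write $\approx$ for equality up to a negligible term, and let $d_i=\phi'(z_i)-a(m_i)$. The vectors $\psi$ and $d-k_1\circ t$ are residuals by Lemma~\ref{lem:power}. So is $p\circ p$, as one sees by truncating and recentering $p$. Put $\alpha_i=\mu_i\E[p_id_i]$. Then $u=p\circ q-\alpha\circ t$ is a residual as well, because
\[
\nabla u=\diag(q)\nabla p+\diag(p)\nabla(q-\mu\circ\psi)+\diag(\mu\circ p\circ d-\alpha)\nabla t .
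\]
By Lemma~\ref{lem:resid} and \eqref{eq:rep}, off the diagonal,
\begin{equation}\label{eq:Gamma}
\Cov(p\circ q,p\circ p)\approx\diag(\alpha)\Cov(t,p\circ p)\approx\diag(\alpha)\,J\,\diag\big(\Cov(\psi_i,p_i^2)\big).
\end{equation}
In the first layer, $t$ is linear in $g$. Hence the off-diagonal part of $\Cov(p\circ q)$ on that layer is, up to a negligible matrix, $\alpha_j\alpha_i(W_1W_1\T)_{ji}$.

It remains to evaluate the diagonal factors. By Lemma~\ref{lem:resid}, $\Cov(d-k_1\circ t,p)$ is, up to a negligible matrix, a bounded diagonal matrix times $J_p\T$. Its diagonal is therefore negligible. By \eqref{eq:m12}, \eqref{eq:ci} and Theorem~\ref{thm:cum}(a), $(\Cov(t_i,p_i))_i\approx(\lambda_i)_i$. Thus
\[
\alpha\approx(\mu_i\lambda_ik_{1i})_i=(c_{1i}/\lambda_i)_i .
\]
We compute $\Cov(\psi_i,p_i^2)$ from \eqref{eq:m3}. The term $R^{(i)}$ contributes $k_{1i}\lambda_i^2=c_{1i}/\mu_i$, up to a negligible vector. A term $R^{(j)}$ with $j\ne i$ contributes at most
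\[
C|\gamma_j\T\epsilon_i|\big((v_i\T v_j)^2+(v_i\T f_j)^2\big).
\]
By the Cauchy--Schwarz inequality and flatness, the sums over $j\neq i$ form a negligible vector. Substituting these values in \eqref{eq:Gamma} and in the first-layer formula proves Theorem~\ref{thm:cum}(c).

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this appendix, $T^{(i)}$ is formed from $\tilde v_i$ and $\tilde f_i$. This changes $T^0=\sum_iT^{(i)}$ by $O(1)$. Let $E_i$ be the plane spanned by these two vectors, and let the columns of $O_i$ be the orthonormal basis obtained from them by the Gram--Schmidt process. The matrix $[O_1\cdots O_H]$ is bounded, and $\|O_i\T O_j\|\prec N^{-1/2}$ for $i\ne j$. In this basis, the two slices of $T^{(i)}$ are, up to a uniform $o(1)$,
\begin{equation}\label{eq:slices}
\begin{pmatrix}0&c_{1i}\\c_{1i}&c_{2i}\end{pmatrix},\qquad\begin{pmatrix}c_{1i}&c_{2i}\\c_{2i}&c_{3i}\end{pmatrix}.
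\end{equation}
We take $K$ to be at least twice the bounds on the operator norms of $T^0$, $[v_i/\lambda_i]$, $[f_i/\mu_i]$, $W_\ell$ and $W_1W_1\T$.

\subsection{The Empirical Tensor}

The coordinates of $y-\E y$ are uniformly sub-Gaussian, so the sampling error of the third central moment has expected squared norm $O(N^3/n)$. By Theorem~\ref{thm:cum}(b), the distance $\varepsilon$ from the raw estimate to $T^0$ satisfies $\varepsilon\lesssim N^{(1-\eta)/2}$. Line~\ref{l:T} removes at most $4\varepsilon^2/K^2$ dimensions, and removing them changes $T^0$ by at most $3\varepsilon$. Hence
\begin{equation}\label{eq:That}
|\hat T-T^0|\lesssim N^{(1-\eta)/2},\qquad\|\hat T\|\le K .
\end{equation}

\subsection{The Operators}

Let $\omega_i$ be an antisymmetric matrix of unit norm supported on $E_i$. Then $|\langle\omega_i,\omega_j\rangle|=|\det O_i\T O_j|\prec1/N$ for $i\ne j$. The Gram matrix is thus within $\prec1$ of the identity. So there is an orthonormal family $\omega_i^0$ with $\sum_i|\omega_i-\omega_i^0|^2\prec1$.

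Expand the operator $X\mapsto\sum_kT^0_kXT^0_k$ over pairs of units $(i,j)$. The contribution of a pair to the bilinear form at $(X,Y)$ is at most
\[
C\|O_i\T O_j\|\,|O_i\T XO_j|\,|O_i\T YO_j| .
\]
So the pairs with $i\ne j$ contribute an operator of norm $\prec N^{-1/2}$. For $2\times2$ matrices, $SXS=(\det S)X$ when $S$ is symmetric and $X$ is antisymmetric. The pairs with $i=j$ therefore contribute
\[
\mathcal K^0=\sum_i\Delta_i\,\omega_i\otimes\omega_i,\qquad\Delta_i=c_{1i}c_{3i}-c_{1i}^2-c_{2i}^2+o(1),
\]
by \eqref{eq:slices}. The entries of the operator are those of a product of two unfoldings, rearranged. So replacing $T^0$ with $\hat T$ changes it by at most $2K|\hat T-T^0|$ in Euclidean norm.

The operator formed by the algorithm is thus $\mathcal K^0+\mathcal E_1+\mathcal E_2$, with $\|\mathcal E_1\|\prec N^{-1/2}$ and $|\mathcal E_2|\lesssim N^{(1-\eta)/2}$. Put $\mathcal D=\hat{\mathcal K}-\mathcal K^0$, which has rank at most $2H$. The optimality of $\hat{\mathcal K}$ gives $|\mathcal D|^2\le2\langle\mathcal D,\mathcal E_1+\mathcal E_2\rangle$, and so
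\[
|\hat{\mathcal K}-\mathcal K^0|\le2\sqrt{2H}\|\mathcal E_1\|+2|\mathcal E_2|\lesssim N^{(1-\eta)/2}.
\]

Next consider the matrix with entries $\langle\omega_i,\mathcal L_s\omega_j\rangle=\langle\omega_i,\hat T[g_s]\omega_j\rangle$. For any symmetric $S$,
\[
|\langle\omega_i,S\omega_j\rangle|\le C\|O_i\T O_j\|\,|O_i\T SO_j| .
\]
So replacing $\hat T$ with $T^0$ changes this matrix by $\lesssim N^{(1-\eta)/2}$. After the replacement, its off-diagonal part has norm $\lesssim N^{-1/2}|T^0[g_s]|\lesssim1$. Its $i$th diagonal entry is $\frac12g_s\T T^0[O_iO_i\T]$. Let $u_i=\frac12T^{(i)}[O_iO_i\T]\in E_i$. The contribution of the other units to $T^0[O_iO_i\T]$ is a combination of the columns of the $O_j$ with coefficients $\prec1/N$, so it has norm $\prec N^{-1/2}$.

Finally, $\|\hat{\mathcal K}\|\le\|\sum_k\hat T_k^2\|\le K^2$. The standard bound for Gaussian matrix series gives $\|\hat T[g_s]\|\le CK\sqrt{\log N}$ with probability tending to one. Combining these estimates,
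\begin{equation}\label{eq:M}
|\mathcal M_s-\mathcal M_s^0|\lesssim N^{(1-\eta)/2},\qquad\mathcal M_s^0=\sum_i\Delta_i^2\,(g_s\T u_i)\,\omega_i^0\otimes\omega_i^0 .
\end{equation}

\subsection{Separating the Planes}

Let $P^0_{s,j}$ and $Q^0_{\mathbf j}$ be defined from the commuting operators $\mathcal M_s^0$, with the same intervals. Let $(\theta_k,a_k)$ and $(\theta'_l,a'_l)$ be the eigenpairs of $\mathcal M_s$ and $\mathcal M^0_s$. Then $\sum_j|P_{s,j}-P^0_{s,j}|^2$ is twice the sum of $\langle a_k,a_l'\rangle^2$ over the pairs whose eigenvalues lie in different intervals. Its mean over the offset is at most
\[
\frac2\delta\sum_{k,l}\langle a_k,a'_l\rangle^2|\theta_k-\theta'_l|\le\frac2\delta\sqrt{2H}\,|\mathcal M_s-\mathcal M_s^0|\lesssim N^{1-\eta/4}.
\]
Here we used the Cauchy--Schwarz inequality and the fact that both operators have rank at most $H$. Now replace the factors of $Q_{\mathbf j}$ one at a time. The projectors of each round sum to the identity, so
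\begin{equation}\label{eq:Q}
\sum_{\mathbf j}|Q_{\mathbf j}-Q_{\mathbf j}^0|^2\le r\sum_{s,j}|P_{s,j}-P^0_{s,j}|^2\lesssim N^{1-\eta/4}.
\end{equation}

Call unit $i$ \emph{strong} if $\Delta_i^2|u_i|\ge\sqrt\delta$. By \eqref{eq:slices}, $|u_i|\ge c_{2i}/2-o(1)$. By Lemma~\ref{lem:forward}, the limiting law of the thresholds in a layer has a density, except in the ReLU case $m_1=0$. In both cases Lemma~\ref{lem:scalar} shows that most units are strong.

Let $i$ be strong. The planes are nearly orthogonal, so $\Delta_i^2u_i$ is at distance at least $\sqrt\delta/2$ from zero and from every other $\Delta_j^2u_j$. In one round, its eigenvalue shares an interval with a given one of these others with probability $O(\sqrt\delta)$. Since $\delta^{r/2}\le N^{-3}$, a union bound shows that, with probability tending to one, every strong unit has a word $\mathbf j$ with $Q^0_{\mathbf j}=\omega_i^0\otimes\omega_i^0$.

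By \eqref{eq:Q}, the corresponding $Q_{\mathbf j}$ is within $o(1)$ of $\omega_i\otimes\omega_i$ for most $i$. The plane recorded for this word is then within $o(1)$ of $E_i$. At most $H+1$ words have $Q^0_{\mathbf j}\ne0$, and by \eqref{eq:Q} only $o(N)$ other words pass the test in line~\ref{l:planes}. So cutting or padding affects $o(N)$ planes. After relabeling, the $i$th plane is within $o(1)$ of $E_i$ for most $i$.

\subsection{The Axes}

For most $i$, the restriction of $\hat T-T^0$ to $E_i$ is $o(1)$, by \eqref{eq:That}. The restriction of $T^0-T^{(i)}$ is at most $C\sum_{j\ne i}\|O_i\T O_j\|^3=o(1)$. Since $\|\hat T\|\le K$, the cubic form on the estimated plane is within $o(1)$ of the one given by \eqref{eq:slices}.

At the point with coordinates $(a,b)$, that form equals $\kappa_3(a\lambda_it/s_i^2+b\mu_iX)$. By Lemma~\ref{lem:scalar}(b), it vanishes only when $b=0$. By Lemma~\ref{lem:scalar}(a), $c_{1i}$ and $c_{2i}$ are positive, which fixes both signs in line~\ref{l:axes}. These statements are uniform for thresholds in a compact set, and the empirical law of the thresholds is tight. Hence, for most $i$,
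\begin{equation}\label{eq:axes}
(\hat v_i,\hat f_i,\hat c_{1i},\hat c_{2i})=(v_i/\lambda_i,\ f_i/\mu_i,\ c_{1i},\ c_{2i})+o(1).
\end{equation}
By Lemma~\ref{lem:trim}, $\hat V-[v_i/\lambda_i]$ and $\hat F-[f_i/\mu_i]$ are negligible, and $\hat V,\hat F$ are bounded.

\subsection{The Layers and Weights}

The second half of the sample is independent of $\hat V$ and $\hat F$, given the parameters. The sampling errors of $\hat\Gamma$ and $\hat\Gamma'$ therefore have expected squared norm $O(N^2/n)$. By Lemma~\ref{lem:cum} and \eqref{eq:bessel}, replacing $\hat V,\hat F$ with the true axes changes the covariances by negligible matrices. So the approximations in Theorem~\ref{thm:cum}(c) hold for $\hat\Gamma$ and $\hat\Gamma'$.

Suppose that the sets $I_k$ with $k>\ell$ are correct up to $o(N)$ indices. The matrix that approximates $\hat\Gamma$ is bounded, so $o(N)$ misplaced rows change the scores in line~\ref{l:layers} by $o(N)$ in total. Because $J$ is strictly block triangular, most units of layer $\ell$ have score $o(1)$. Most units $i$ of a layer $k<\ell$ have score at least
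\[
\frac{c_{1i}^2}{\mu_k^2\lambda_{k+1}^2}\sum_{j\text{ in layer }k+1}c_{1j}^2(\tilde W_{k+1})_{ji}^2-o(1).
\]
The matrix $\tilde W_{k+1}$ is independent of the thresholds, so the sum converges to a positive constant, uniformly in $i$. The limiting fraction of units with $c_{1i}<\epsilon$ tends to zero with $\epsilon$. Hence $I_\ell$ is also correct up to $o(N)$ indices. Extend these partial matchings to permutations $\Pi_1,\dots,\Pi_L$, and relabel the true network so that they are identities.

Fix $\epsilon>0$. In the matrices to be trimmed in lines~\ref{l:W} and \ref{l:ends}, consider the rows and columns of correctly placed units that satisfy \eqref{eq:axes} and $c_{1i}\ge\epsilon$. On these rows and columns, the matrices differ negligibly from $W_\ell$ and $W_1W_1\T$. For the latter, we use that its diagonal entries are $w_1+o(1)$. The remaining rows and columns form an error of rank at most $\epsilon'N$, where $\epsilon'\to0$ with $\epsilon$. By Lemma~\ref{lem:trim}, the errors after trimming are negligible. The error of $\hat W_{L+1}$ is negligible because $F_L=W_{L+1}$.

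The nearest-point choice of $\hat W_1$ at most doubles the error, so $\hat W_1\hat W_1\T-W_1W_1\T$ is negligible. By the Powers--St\o rmer inequality, with $\|\cdot\|_*$ the nuclear norm,
\[
\min_{\Pi_0}|\hat W_1-W_1\Pi_0\T|^2\le\big|(\hat W_1\hat W_1\T)^{1/2}-(W_1W_1\T)^{1/2}\big|^2\le\|\hat W_1\hat W_1\T-W_1W_1\T\|_*=o(N).
\]
Since $|W_\ell|^2=w_\ell N_\ell$, this proves Theorem~\ref{thm:main}(a).

\subsection{The Learned Network}

Rotate the input so that $\Pi_0=I$. By Lemma~\ref{lem:scalar}(a), $c_2/c_1$ is strictly increasing in the threshold within a layer. If $\rho_\ell>0$, then \eqref{eq:axes} and Lemma~\ref{lem:forward} show that the ranks in line~\ref{l:bias} are correct up to $o(N)$ for most units. So $\hat m_i-m_i=o(1)$ for most $i$. If $\rho_\ell=0$, this is trivial. The empirical laws of $\hat m_\ell$ and $m_\ell$ have uniformly integrable squares, so $\hat m_\ell-m_\ell$ is negligible. The same holds for $\ell=L+1$, by \eqref{eq:rep} and \eqref{eq:m12}. Now
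\[
\hat z_\ell-z_\ell=(\hat m_\ell-m_\ell)+\hat W_\ell\big[\hat x_{\ell-1}-x_{\ell-1}-M_{\ell-1}(\hat m_{\ell-1})+\bar x_{\ell-1}\big]+(\hat W_\ell-W_\ell)(x_{\ell-1}-\bar x_{\ell-1}).
\]
By Lemma~\ref{lem:cum} and \eqref{eq:m12}, the last term has mean square at most
\[
C|\hat W_\ell-W_\ell|^2+C|\E x_{\ell-1}-\bar x_{\ell-1}|^2=o(N).
\]
The matrices $\hat W_\ell$ are bounded, and $\phi$ and $M_{\ell-1}$ are Lipschitz. Induction on $\ell$ proves Theorem~\ref{thm:main}(b).

\subsection{Cost}

Forming $\hat T$ costs $O(nN^3)$ operations, and computing $\hat{\mathcal K}$ costs $O(N^6)$. The operators $\mathcal M_s$ are supported on the range of $\hat{\mathcal K}$, which has dimension at most $H$. In line~\ref{l:planes}, we extend a word only while its partial product has norm at least $1/2$. On this range, the squared Euclidean norms of the partial products of a given length sum to at most $H$. So $O(N)$ words survive each round, and each has $O(N)$ nonzero extensions. This search costs $O(N^5)$, as do the remaining lines. The total is $O(N^6)$, which completes the proof. \qed

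\end{document}
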